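# Second order conditions for nonlinear semidefinite programs beyond quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study semidefinite programs whose data have locally Lipschitz second derivatives. The standard "no-gap" second-order conditions are inconclusive when the second-order form is nonnegative on the critical cone but vanishes in a nonzero critical direction. We show that first and second derivatives can still decide optimality in this case. Without any constraint qualification, we obtain a necessary condition that is strictly stronger, and a sufficient condition that is strictly weaker, than the standard conditions in Fritz John form. The sufficient condition allows indefinite multipliers and gives growth of an order below three, which need not be quadratic. If the normalized multiplier is unique and satisfies a rank condition implied by transversality, no weaker sufficient condition based on first and second derivatives exists. We also characterize the first derivatives for which the standard sufficient condition cannot be weakened.

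*Keywords:* Semidefinite programming; Second-order optimality conditions; Quadratic growth; Weak infeasibility; Facial reduction

## 1. Introduction

Our subject is local optimality of a feasible point $x_0$ of the program

$$\text{(P)}\qquad \min_{x\in\mathbb R^m} f(x)\quad\text{subject to } G(x)\preceq 0,$$

where $G$ takes values in the space $\mathcal S_n$ of symmetric $n\times n$ matrices. Throughout, $f$ and $G$ have locally Lipschitz second derivatives.

The known second-order conditions involve a function $q$ on the critical cone. It is the maximum, over the multipliers, of the Hessian form of the Lagrangian plus a curvature term. Shapiro [14, Theorem 8] proved that $q\ge0$ is necessary under the Mangasarian–Fromovitz (MF) condition. He also proved that positivity of $q$ in all nonzero critical directions is sufficient under transversality and strict complementarity [14, Theorem 9]. Bonnans, Cominetti and Shapiro [4] removed the last two assumptions; see also [5].

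We call these the *standard* conditions. They are said to have no gap, and under the MF-condition the sufficient one is equivalent to quadratic growth. Later work has weakened the constraint qualification [9,15], obtained conditions with a single multiplier [1,8], and treated more general constraints [10]. As far as we know, it does not settle the case where $q\ge0$ vanishes in a nonzero critical direction.

In ordinary nonlinear programming, second derivatives cannot guarantee optimality in that case. In semidefinite programming they can. Consider

$$\min\ x_1+x_2^2\quad\text{subject to }\begin{pmatrix}x_1&x_3^2\\x_3^2&x_2\end{pmatrix}\succeq0. \tag{1}$$

The objective equals $2t^{8/3}$ at the feasible point $(t^{8/3},t^{4/3},t)$, so quadratic growth fails at the origin. Yet we shall see that the origin remains a strict local solution when arbitrary third-order terms are added to the objective and the constraint.

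Section 2 makes precise what it means for second derivatives to decide optimality. Section 3 strengthens the standard necessary condition (Theorem 4), and Section 4 weakens the standard sufficient condition (Theorem 5). Both use Fritz John multipliers and need no constraint qualification. In Section 5 we show that the new sufficient condition is the weakest possible when the multiplier is unique and satisfies a rank condition (Theorem 6). We also determine the first derivatives for which the standard one is already the weakest possible (Theorem 7). We do not obtain an exact multiplier criterion for every degenerate program.

Several tools are borrowed. Parabolic curves were used for optimality conditions by Ben-Tal and Zowe [3]. The distinction between bounded and unbounded second-order corrections underlies Penot's asymptotic tangent cones [12]. Indefinite multipliers come from facial reduction and exact duality [6,13], and the condition in Theorem 7 is a form of Pataki's closedness criterion [11]. For unconstrained problems, detection of extrema from a Taylor polynomial is studied in [2].

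We write $X\bullet Y=\operatorname{tr}XY$. The largest eigenvalue of $X$ is $\lambda_1(X)$ and its Moore–Penrose inverse is $X^\dagger$. Norms are Euclidean or Frobenius, projectors are orthogonal, and $e_i$ denotes a coordinate vector.

## 2. Multipliers, parabolic systems and second-order data

Let $p=n-\operatorname{rank}G(x_0)$. Let the columns of $E$ and $\bar E$ be orthonormal bases of the null space and the range of $G(x_0)$, respectively. Near $x_0$ the matrix $\bar E^{\mathrm T}G(x)\bar E$ is negative definite. The constraint is therefore equivalent to $\Xi(x)\preceq0$, where

$$\Xi(x)=E^{\mathrm T}G(x)E-E^{\mathrm T}G(x)\bar E\,\big(\bar E^{\mathrm T}G(x)\bar E\big)^{-1}\bar E^{\mathrm T}G(x)E .$$

Let $\mathcal D$ be the space of block diagonal matrices $\operatorname{diag}(a,\Psi)$ with $a\in\mathbb R$ and $\Psi\in\mathcal S_p$. Put $\Phi(x)=\operatorname{diag}(f(x)-f(x_0),\Xi(x))$. Then

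$$\Phi(x_0+h)=Ah+\tfrac12B(h,h)+O(\|h\|^3), \tag{2}$$

where $A$ is linear and $B$ is symmetric bilinear, both with values in $\mathcal D$. All multipliers and projectors below are taken in $\mathcal D$.

Suppose that $a(x)\in\mathbb R$ and $D(x)\in\mathcal S_p$ vanish at $x_0$. Adding $a(x)$ to $f$ and $ED(x)E^{\mathrm T}$ to $G$ adds $\operatorname{diag}(a(x),D(x))$ to $\Phi$. Thus every such change of $\Phi$ comes from a change of the program.

The normalized Fritz John multipliers and the critical cone are

$$\Lambda=\{\Theta\in\mathcal D\mid \Theta\succeq0,\ \operatorname{tr}\Theta=1,\ A^*\Theta=0\},\qquad \mathcal C=\{y\mid Ay\preceq0\}.$$

For $V\in\mathcal D$ put $Q_V(y,v)=V\bullet B(y,v)$, and let

$$q(y)=\max_{\Theta\in\Lambda}Q_\Theta(y,y),$$

with $q=-\infty$ if $\Lambda$ is empty. The standard necessary condition is $q\ge0$ on $\mathcal C$. The standard sufficient condition is $q>0$ on $\mathcal C\setminus\{0\}$.

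To compare with [14], let $V=\operatorname{diag}(a,\Psi)$, $\Omega=E\Psi E^{\mathrm T}$ and $L(x)=af(x)+\Omega\bullet G(x)$. Differentiating $\Xi$ gives $A^*V=\nabla L(x_0)$ and

$$Q_V(y,y)=y^{\mathrm T}\nabla^2L(x_0)y-2\,\Omega\bullet\big(G'\,G(x_0)^\dagger G'\big),\qquad G'=[\mathrm dG(x_0)]y. \tag{3}$$

For $a=1$ this is the form in [14, Theorems 8 and 9]. The MF-condition says that $[\mathrm d\Xi(x_0)]h\prec0$ for some $h$. It forces $a>0$ on $\Lambda$, so that $\Lambda$ consists of rescaled Lagrange multipliers.

**Definition 1.** A program with locally Lipschitz second derivatives is *equivalent* to (P) if its objective and constraint mapping have the same values and the same first and second derivatives at $x_0$ as $f$ and $G$. The second-order data *certify* $x_0$ if it is locally optimal for every equivalent program. They *refute* $x_0$ if it is locally optimal for none.

Any sufficient condition that involves only these derivatives implies certification. A condition equivalent to certification is therefore the weakest possible. Put

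$$\varphi(h)=\lambda_1\big(Ah+\tfrac12B(h,h)\big).$$

**Proposition 2.** *The second-order data certify $x_0$ if and only if $\varphi(h)/\|h\|^3\to+\infty$ as $h\to0$. They refute $x_0$ if and only if the lower limit of this ratio is $-\infty$. In the first case there are $\kappa>0$ and $\gamma<3$ such that*

$$f(x)\ge f(x_0)+\kappa\|x-x_0\|^\gamma\quad\text{for all feasible $x$ near $x_0$}. \tag{4}$$

**Proof.** For every equivalent program, $\lambda_1(\Phi(x_0+h))=\varphi(h)+O(\|h\|^3)$. If $\lambda_1(\Phi(x))<0$, then $x$ is feasible and $f(x)<f(x_0)$. If $x$ is feasible and $\lambda_1(\Phi(x))>0$, then $\lambda_1(\Phi(x))=f(x)-f(x_0)$. This proves both "if" statements.

For each real $K$, adding $K\|x-x_0\|^3I$ to $\Phi$ gives an equivalent program. If the ratio is bounded above along a sequence tending to zero, a sufficiently negative $K$ makes $x_0$ nonoptimal. If the ratio is bounded below near zero, a large $K$ makes $x_0$ locally optimal. This proves the converses.

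Finally, $t\mapsto\min_{\|h\|=t}\varphi(h)$ is semialgebraic. A semialgebraic function that is positive for small $t>0$ has the form $ct^\gamma(1+o(1))$ with $c>0$ and $\gamma$ rational [7]. Certification forces $\gamma<3$, and (4) follows. $\square$

We shall use the following theorem of the alternative.

**(Alt)** *Let $U\in\mathcal D$ and let $R\in\mathcal D$ be a projector. Either $A\zeta+U$ is negative definite on the range of $R$ for some $\zeta$, or some $\Theta\in\Lambda$ satisfies $\Theta=R\Theta R$ and $\Theta\bullet U\ge0$.*

It follows by separating, in $R\mathcal DR$, the affine set $\{R(A\zeta+U)R\}$ from the open cone of matrices that are negative definite on the range of $R$.

For $y\in\mathcal C$ let $\Pi=\Pi_y$ be the projector onto the null space of $Ay$. Every $\Theta\in\Lambda$ satisfies $\Theta\bullet Ay=0$, hence $(Ay)\Theta=0$ and $\Theta=\Pi\Theta\Pi$. The *parabolic system* of $y$ is the linear matrix inequality

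$$\Pi\big(Aw+B(y,y)\big)\Pi\preceq0 \tag{5}$$

in the unknown $w\in\mathbb R^m$. Taking scalar products with multipliers shows that (5) is unsolvable if $q(y)>0$. By (Alt), it is solvable if $q(y)<0$.

If $q(y)=0$ and $G$ is diagonal, then (5) is solvable by the Farkas lemma. For general $G$ it can be *weakly infeasible*: unsolvable, but solvable after an arbitrarily small change of $B(y,y)$.

## 3. Second-order necessary conditions

Let $y$ be a nonzero critical direction and let $w$ solve (5). Put

$$W=Aw+B(y,y),\qquad U(w)=\tfrac12B(y,w)-\tfrac14W(Ay)^\dagger W,$$

and let $\Lambda_0(y)=\{\Theta\in\Lambda\mid Q_\Theta(y,y)=0\}$. This set is compact and may be empty.

**Proposition 3.** *Let $\mu\in\mathbb R$ satisfy $\Theta\bullet U(w)<\mu$ for all $\Theta\in\Lambda_0(y)$. Then there is $\zeta$ such that*

$$\varphi\big(ty+\tfrac12t^2w+t^3\zeta\big)<\mu t^3\quad\text{for all small } t>0.$$

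**Proof.** Let $R$ be the projector onto the common null space of $Ay$ and $\Pi W\Pi$. If $\Theta\in\Lambda$ and $\Theta=R\Theta R$, then $Q_\Theta(y,y)=\Theta\bullet W=0$, so $\Theta\in\Lambda_0(y)$. By (Alt) there is $\zeta$ for which $T=A\zeta+U(w)-\mu I$ is negative definite on the range of $R$.

For $h=ty+\frac12t^2w+t^3\zeta$ we have

$$Ah+\tfrac12B(h,h)-\mu t^3I=tAy+\tfrac12t^2W+t^3\big(A\zeta+\tfrac12B(y,w)-\mu I\big)+O(t^4).$$

The block of this matrix on the range of $Ay$ is negative definite for small $t$. Its Schur complement, on the range of $\Pi$, is

$$t^3\Big(\frac1{2t}\Pi W\Pi+\Pi T\Pi+O(t)\Big).$$

On that space $\Pi W\Pi\preceq0$, and $T$ is negative definite on the null space of $\Pi W\Pi$. By Finsler's lemma, the sum of the first two terms in parentheses is at most $-\eta I$ there, for some $\eta>0$ and all small $t$. Hence the whole matrix is negative definite. $\square$

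A sufficiently large $\mu$ is always admissible. By Proposition 2, the following condition is therefore necessary for certification:

**(U)** *The parabolic system (5) is unsolvable for every nonzero $y\in\mathcal C$.*

Letting $\mu\to-\infty$ instead gives a necessary condition for optimality. Define

$$\mathcal T(y)=\{v\in\mathbb R^m\mid \Pi(Av)\Pi\preceq0\}.$$

**Theorem 4.** *Let $x_0$ be locally optimal for* (P), *and let $y$ be a nonzero critical direction whose parabolic system is solvable. Then for each $v\in\mathcal T(y)$ there is $\Theta\in\Lambda$ such that $Q_\Theta(y,y)=0$ and*

$$(Av)\Theta\ne0\quad\text{or}\quad Q_\Theta(y,v)\ge0. \tag{6}$$

**Proof.** Let $w$ solve (5), and suppose that the conclusion fails for $v$. Then $(Av)\Theta=0$ and $Q_\Theta(y,v)<0$ for all $\Theta\in\Lambda_0(y)$.

For $s\ge0$ the vector $w+sv$ also solves (5). For $\Theta\in\Lambda_0(y)$, replacing $w$ by $w+sv$ leaves $W\Theta^{1/2}$ unchanged. Hence

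$$\Theta\bullet U(w+sv)=\Theta\bullet U(w)+\tfrac12sQ_\Theta(y,v).$$

By compactness of $\Lambda_0(y)$, Proposition 3 applies with any prescribed $\mu$ once $s$ is large. Proposition 2 then shows that the data refute $x_0$, a contradiction. $\square$

Theorem 4 contains the standard necessary condition, and hence [14, Theorem 8]. Indeed, if $q(y)<0$, then (5) is solvable and $\Lambda_0(y)$ is empty, so the conclusion fails for $v=0$.

The theorem is strictly stronger, even under the MF-condition with a unique multiplier. Consider $x_0=0$ in

$$\min\ x_1-x_3x_4\quad\text{subject to }\begin{pmatrix}x_1&0&x_2\\0&x_2&x_3\\x_2&x_3&x_4\end{pmatrix}\succeq0.$$

The MF-condition holds with $h=(2,1,0,1)$. The only multiplier is $\Theta=\frac12\operatorname{diag}(1,1,0,0)$, the critical cone is $\mathbb R_+e_4$, and $q=0$ on it. Thus the standard necessary condition holds.

For $y=e_4$, the vector $w=0$ solves (5). The vector $v=e_3$ belongs to $\mathcal T(y)$ and satisfies $(Av)\Theta=0$ and $Q_\Theta(y,v)=-\frac12$. So (6) fails, and no choice of third-order terms makes the origin optimal.

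## 4. Second-order sufficient conditions

The standard sufficient condition requires one multiplier both to be positive semidefinite and to satisfy a strict inequality. We divide these requirements between two matrices. For $y\in\mathcal C$ and $\Theta\in\Lambda$ define

$$\mathcal V(y,\Theta)=\{V\in\mathcal D\mid A^*V=0,\ (Ay)V=0,\ \xi^{\mathrm T}V\xi\ge0\text{ whenever }\Theta\xi=0\}.$$

This cone contains $\Lambda$, and it may contain indefinite matrices. We also use the residual

$$r_\Theta(z)=\lambda_1(Az)+\|(Az)\Theta\|.$$

Since $\lambda_1(Az)\ge\Theta\bullet Az=0$, the residual is nonnegative, and it vanishes exactly on $\mathcal C$. Finally, let $\mathcal F(y)=\{v\mid (Av)\Pi=0\}$. This is a linear space containing $y$.

**Theorem 5.** *Suppose that each nonzero $y\in\mathcal C$ satisfies at least one of the following conditions.*

**(S1)** *There are $\Theta\in\Lambda$, $V\in\mathcal V(y,\Theta)$ and $\rho\ge0$ such that $Q_V(y,y)>0$ and*

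$$Q_\Theta(z,z)+\rho\,r_\Theta(z)\ge0\quad\text{for all $z$ near $y$}. \tag{7}$$

**(S2)** *The system (5) is unsolvable, and for each $v\in\mathcal T(y)\setminus\mathcal F(y)$ there is $\Theta\in\Lambda$ such that $Q_\Theta$ is positive semidefinite on $\mathcal F(y)$ and*

$$(Av)\Theta\neq0\quad\text{or}\quad Q_\Theta(y,v)>0. \tag{8}$$

*Then the second-order data certify $x_0$. In particular, $x_0$ is a strict local solution and (4) holds with some $\gamma<3$.*

**Proof.** Suppose not. By Proposition 2 there are $K\ge0$, $t_k\downarrow0$ and unit vectors $z_k\to y$ such that

$$X_k=Kt_k^2I-Az_k-\tfrac12t_kB(z_k,z_k)\succeq0. \tag{9}$$

Passing to the limit gives $y\in\mathcal C$. For any $\Theta\in\Lambda$ put

$$\sigma_k=\Theta\bullet X_k=Kt_k^2-\tfrac12t_kQ_\Theta(z_k,z_k)\ge0. \tag{10}$$

Every $X\succeq0$ satisfies

$$\|X\Theta^{1/2}\|^2=\Theta\bullet X^2\le\|X\|\,(\Theta\bullet X). \tag{11}$$

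Since $X_k$ is bounded, $X_k\Theta=O(\sqrt{\sigma_k})$. Also $Az_k=-X_k+O(t_k)$. It follows that

$$r_\Theta(z_k)=O\big(t_k+\sqrt{\sigma_k}\big). \tag{12}$$

Assume first that $y$ satisfies (S1), and use the corresponding $\Theta$ and $V$. By (7), (10) and (12), we have $\sigma_k=O(t_k^2+t_k\sqrt{\sigma_k})$. Hence

$$\sigma_k=O(t_k^2). \tag{13}$$

Let $Y_k=\Pi X_k\Pi$. Then $Y_k\succeq0$ and $\Theta\bullet Y_k=\sigma_k$. Moreover $Y_k\to0$, because $X_k\to-Ay$. Applying (11) to $Y_k$ gives

$$\|Y_k\Theta^{1/2}\|^2\le\|Y_k\|\sigma_k=o(t_k^2). \tag{14}$$

Let $P$ be the projector onto the range of $\Theta$. By (14), $Y_kP=o(t_k)$, so

$$Y_k=(I-P)Y_k(I-P)+o(t_k).$$

The definition of $\mathcal V(y,\Theta)$ gives $V=\Pi V\Pi$ and $(I-P)V(I-P)\succeq0$. Consequently

$$V\bullet X_k=V\bullet Y_k\ge-o(t_k).$$

On the other hand, (9) and $A^*V=0$ give

$$V\bullet X_k=-\tfrac12t_k\big(Q_V(y,y)+o(1)\big).$$

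This contradicts $Q_V(y,y)>0$.

Assume now that $y$ satisfies (S2). Write $z_k=y_k+v_k$ with $y_k\in\mathcal F(y)$ and $v_k\perp\mathcal F(y)$. Then $y_k\to y$ and $v_k\to0$, and (9) implies

$$\Pi\big(Av_k+\tfrac12t_kB(y,y)\big)\Pi\preceq o(t_k)I. \tag{15}$$

A cluster point of $2v_k/t_k$ would solve (5). Therefore $t_k=o(\|v_k\|)$. Along a subsequence, $v_k/\|v_k\|$ tends to a unit vector $v\perp\mathcal F(y)$, and $v\in\mathcal T(y)$ by (15).

Take the multiplier $\Theta$ that (S2) assigns to $v$. Since $Q_\Theta(y_k,y_k)\ge0$, equation (10) gives

$$0\le\sigma_k\le-t_k\|v_k\|\big(Q_\Theta(y,v)+o(1)\big).$$

Thus $Q_\Theta(y,v)\le0$ and $\sigma_k=o(\|v_k\|^2)$. By (12),

$$(Av_k)\Theta=(Az_k)\Theta=o(\|v_k\|),$$

so $(Av)\Theta=0$. This contradicts (8). $\square$

**Remarks.** If $Q_\Theta(y,y)>0$, then (S1) holds with $V=\Theta$ and $\rho=0$. Hence Theorem 5 contains the standard sufficient condition, and with it the sufficiency part of [14, Theorem 9].

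Condition (8) is the strict form of the necessary condition (6). Suppose that $q\ge0$ on $\mathcal C$ and $\Theta\in\Lambda_0(y)$. Then the semidefiniteness required in (S2) is automatic if $\mathcal F(y)=\mathbb Ry$. It is also automatic if $\Lambda=\{\Theta\}$, because $\mathcal C$ contains a neighborhood of $y$ in $\mathcal F(y)$.

The order of growth can sometimes be specified. Suppose that every unit $y\in\mathcal C$ satisfies (S1), and that the left side of (7) is at least $c\|z-y\|^2$ for unit $z$ near $y$, where $c>0$. Then (4) holds with $\gamma=8/3$. Otherwise (9) would hold with $Kt_k^2$ replaced by some $\varepsilon_k=o(t_k^{5/3})$, $\varepsilon_k\ge0$, and the same estimates would give

$$\sigma_k+\tfrac12ct_k\|z_k-y\|^2\le\varepsilon_k+O\big(t_k^2+t_k\sqrt{\sigma_k}\big).$$

Then $\sigma_k=o(t_k^{5/3})$ and $\|Y_k\|=O(\|z_k-y\|+t_k)=o(t_k^{1/3})$. So (14) still holds and gives the same contradiction.

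Let us return to program (1). There

$$Az=\operatorname{diag}(z_1,-z_1,-z_2),\qquad \Theta=\tfrac12\operatorname{diag}(1,1,0),\qquad Q_\Theta(z,z)=z_2^2,$$

and $\Theta$ is the only multiplier. The standard sufficient condition fails in the directions $y=\pm e_3$, and only in these. For both of them the indefinite matrix

$$V=\operatorname{diag}\Big(0,\begin{pmatrix}0&-1\\-1&0\end{pmatrix}\Big)$$

belongs to $\mathcal V(y,\Theta)$ and satisfies $Q_V(y,y)=4$. So Theorem 5 applies, and its hypothesis is strictly weaker than the standard one. Since $r_\Theta(z)\ge|z_1|$, the preceding remark gives growth of order $8/3$, which is the exact order.

Some smoothness beyond $C^2$ is needed here. Subtracting $|x_3|^{5/2}$ from the objective of (1) preserves the second-order data but destroys optimality.

## 5. Exactness of the second-order conditions

We say that $\Theta\in\Lambda$ is *regular* if its null space is one-dimensional, or if

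$$\Theta-A\bar y\succ0\quad\text{for some }\bar y\in\mathcal C. \tag{16}$$

For a Lagrange multiplier $\Omega$, condition (16) reads

$$\operatorname{rank}G(x_0)+\operatorname{rank}\Omega+\operatorname{rank}\big(E^{\mathrm T}([\mathrm dG(x_0)]\bar y)E\big)=n.$$

Strict complementarity is the case $\bar y=0$. The transversality condition of [14] says that $\mathrm d\Xi(x_0)$ is onto. When $\Lambda\ne\emptyset$, it implies that the multiplier $\operatorname{diag}(a,\Psi)$ is unique. It also implies (16): choose $\bar y$ so that $-[\mathrm d\Xi(x_0)]\bar y$ is the projector onto the null space of $\Psi$.

Program (1) satisfies neither strict complementarity nor transversality, but its multiplier is unique and regular. For all programs with such a multiplier we can say exactly what second derivatives decide.

**Theorem 6.** *Suppose that $\Lambda=\{\Theta\}$ and that $\Theta$ is regular. Then the following are equivalent:*

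(i) *the second-order data certify $x_0$;*

(ii) *condition* (U) *holds;*

(iii) *for every nonzero $y\in\mathcal C$, we have $Q_\Theta(y,y)\ge0$, and $Q_V(y,y)>0$ for some $V\in\mathcal V(y,\Theta)$;*

(iv) *every nonzero $y\in\mathcal C$ satisfies* (S1).

*Moreover, the data refute $x_0$ if and only if $Q_\Theta(y,y)<0$ for some $y\in\mathcal C$.*

**Proof.** The implication (i)$\Rightarrow$(ii) was obtained from Proposition 3, and (iv)$\Rightarrow$(i) follows from Theorem 5.

Assume (ii), and let $y\in\mathcal C\setminus\{0\}$. Since (5) is unsolvable, $Q_\Theta(y,y)=q(y)\ge0$. Let $P$ be the projector onto the range of $\Theta$, put $P'=\Pi-P$, and consider the convex cone

$$\mathcal M=\{\Pi(Aw)\Pi+S\mid w\in\mathbb R^m,\ S\in P'\mathcal DP',\ S\succeq0\}.$$

Its dual cone in $\Pi\mathcal D\Pi$ is $\mathcal V(y,\Theta)$.

The cone $\mathcal M$ is closed. Indeed, if the null space of $\Theta$ is one-dimensional, then $\mathcal M$ is polyhedral. Under (16), the matrix $-\Pi(A\bar y)\Pi$ belongs to $P'\mathcal DP'$ and is positive definite on the range of $P'$. The requirement $S\succeq0$ can then be dropped, so $\mathcal M$ is a linear space.

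Unsolvability of (5) implies $-\Pi B(y,y)\Pi\notin\mathcal M$. Separation gives $V\in\mathcal V(y,\Theta)$ with $Q_V(y,y)>0$. This proves (iii).

We next show that, for some constant $c$,

$$\operatorname{dist}(z,\mathcal C)\le c\,r_\Theta(z)\quad\text{for all } z. \tag{17}$$

Let $z'$ be the projection of $z$ onto the linear space $\{u\mid(Au)\Theta=0\}$. Then $\|z-z'\|$ and $\lambda_1(Az')$ are both bounded by a constant times $r_\Theta(z)$. Under (16), $z'+c'\lambda_1(Az')\bar y\in\mathcal C$ for a sufficiently large constant $c'$. If (16) fails, the null space of $\Theta$ is one-dimensional. In that case $Az'=0$, since otherwise one of $\pm z'$ would satisfy (16). This proves (17).

If $Q_\Theta(y,y)\ge0$ on $\mathcal C$, then (17) and local Lipschitz continuity of the quadratic form give (7) near every $y\in\mathcal C$. Hence (iii) implies (iv).

It remains to consider refutation. If $Q_\Theta(y,y)<0$ for a critical $y$, the standard necessary condition fails for every equivalent program. Conversely, suppose that $Q_\Theta(y,y)\ge0$ on $\mathcal C$, but $\varphi(t_kz_k)/t_k^3\to-\infty$ for some $t_k\downarrow0$ and unit vectors $z_k\to y$. Then (9) holds with $K=0$ for large $k$, and (7) gives (13). Therefore

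$$\varphi(t_kz_k)\ge-t_k\sigma_k\ge-O(t_k^3),$$

a contradiction. $\square$

Under (16), the description of $\mathcal M$ as a linear space gives a simple test. A matrix $V$ as in (iii) exists if and only if the linear equation

$$\Pi\big(Aw+B(y,y)\big)\Theta=0$$

has no solution $w$.

We now drop uniqueness and regularity, and ask when the standard sufficient condition can be weakened at all.

**Theorem 7.** *Fix $G(x_0)$, $\nabla f(x_0)$ and $\mathrm dG(x_0)$ so that $\Lambda\neq\emptyset$. Let $\Theta\in\Lambda$ have maximal rank, and let $P$ be the projector onto its range. The following are equivalent:*

(i) *for every choice of the second derivatives, the data certify $x_0$ only if $q>0$ on $\mathcal C\setminus\{0\}$;*

(ii) *$V=PVP$ for every nonzero $y\in\mathcal C$ and every $V\in\mathcal V(y,\Theta)$.*

*Under* (ii), *the system (5) is solvable for every nonzero $y\in\mathcal C$ with $q(y)\le0$.*

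**Proof.** By convexity of $\Lambda$, every $\Theta'\in\Lambda$ satisfies $\Theta'=P\Theta'P$.

Assume (ii), and let $y\in\mathcal C\setminus\{0\}$ satisfy $q(y)\le0$. The subspace $\{P(Aw)P\}$ is orthogonal to $\Theta$. It therefore meets the positive semidefinite cone of $P\mathcal DP$ only at zero, so the sum of the two is closed. The dual of this sum is $\mathbb R_+\Lambda$. Since $q(y)\le0$, the sum contains $-PB(y,y)P$. Thus there is $w$ for which $W=Aw+B(y,y)$ satisfies $PWP\preceq0$.

Put $P'=\Pi-P$ and $\mathcal H=\{X\in\Pi\mathcal D\Pi\mid PXP=0\}$. We claim that the convex cone

$$\{\Pi(Au)\Pi+S\mid P(Au)P=0,\ S\in P'\mathcal DP',\ S\succeq0\}$$

is all of $\mathcal H$. Otherwise some nonzero $V_1\in\mathcal H$ has nonnegative scalar product with every element of the cone. Then $P'V_1P'\succeq0$, and $V_1\bullet Au=0$ whenever $P(Au)P=0$. The second property yields $V_0\in P\mathcal DP$ with $A^*(V_0+V_1)=0$. So $V_0+V_1\in\mathcal V(y,\Theta)$, contrary to (ii).

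We can therefore choose $u$ and $S\succeq0$ with $\Pi(Au)\Pi+S=PWP-\Pi W\Pi$. Then

$$\Pi(W+Au)\Pi=PWP-S\preceq0,$$

so $w+u$ solves (5). Since certification implies (U), statement (i) follows.

Now suppose that (ii) fails for a unit vector $y$ and a matrix $V$. Put $Z=V-PVP\ne0$. Then $V\bullet Z=\|Z\|^2>0$, and $\Theta'\bullet Z=0$ for all $\Theta'\in\Lambda$. Choose the second derivatives so that

$$B(z,z)=(y^{\mathrm T}z)^2Z+\big(\|z\|^2-(y^{\mathrm T}z)^2\big)I .$$

For every $\Theta'\in\Lambda$ we have $Q_{\Theta'}(z,z)=\|z\|^2-(y^{\mathrm T}z)^2\ge0$. Hence $q(y)=0$, and (7) holds with $\rho=0$.

Critical directions not parallel to $y$ satisfy (S1) with the pair $(\Theta,\Theta)$. Those parallel to $y$ satisfy it with the pair $(\Theta,V)$. By Theorem 5 the data certify $x_0$, so (i) fails. $\square$

**Corollary 8.** *Suppose that the MF-condition holds and that the null space of $G(x_0)$ has dimension at most two. Then the second-order data certify $x_0$ if and only if* (U) *holds.*

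**Proof.** Only sufficiency remains, so assume (U). The set $\Lambda$ is nonempty, since otherwise (Alt) gives $y$ with $Ay\prec0$, for which (5) holds trivially. Let $\Theta=\operatorname{diag}(a,\Psi)\in\Lambda$ have maximal rank. By the MF-condition, $a>0$.

If $\Theta\succ0$, Theorem 7 and (U) give $q>0$ on $\mathcal C\setminus\{0\}$, and Theorem 5 applies.

If $\Psi=0$, then $\Lambda=\{\Theta\}$ and $\nabla f(x_0)=0$. The direction in the MF-condition satisfies (16), and Theorem 6 applies.

In the remaining case $p=2$ and $\Psi$ has rank one. Every multiplier then has the form $\operatorname{diag}(a',s\Psi)$. The MF-condition gives $[\mathrm d\Xi(x_0)]^*\Psi\ne0$, so the multiplier equation forces $s=a'/a$. Thus $\Lambda=\{\Theta\}$. The null space of $\Theta$ is one-dimensional, and Theorem 6 applies again. $\square$

We close by showing that these restrictions are needed. Consider $x_0=0$ in

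$$\min\ x_1+x_3^2-x_4^3\quad\text{subject to }\begin{pmatrix}x_1&0&x_2\\0&x_2&x_4^2\\x_2&x_4^2&x_3\end{pmatrix}\succeq0. \tag{18}$$

The MF-condition holds with $h=(2,1,1,0)$, and the only multiplier is $\frac12\operatorname{diag}(1,1,0,0)$. The critical cone is given by $y_1=y_2=0$, $y_3\ge0$, and $q(y)=y_3^2$. For $y=\pm e_4$ the parabolic system is

$$w_1\le0,\qquad\begin{pmatrix}w_1&0&w_2\\0&w_2&2\\w_2&2&w_3\end{pmatrix}\succeq0.$$

It forces $w_1=0$ and then $w_2=0$, so it is unsolvable. Hence (U) holds.

However, the point $(8t^{16/5},2t^{12/5},t^{8/5},t)$ is feasible for $t>0$, as the Schur complement of the last diagonal entry shows. Its objective value $9t^{16/5}-t^3$ is negative for small $t$. Thus Corollary 8 fails in dimension three, and regularity cannot be omitted from Theorem 6.

Now append to (18) the scalar constraint $x_2\le x_1+x_4^2$. Condition (U) still holds, and the curve remains feasible for small $t$. The multiplier is no longer unique, but those of maximal rank satisfy (16) with $\bar y=e_3$. So uniqueness cannot be omitted either.

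Finally, replace the objective of (18) by $x_1+x_3^2+x_3x_4$ and append only the constraint $x_4\ge0$. Then $q(y)=y_3^2+y_3y_4$ is positive on $\mathcal C$ outside the ray $\mathbb R_+e_4$. At $y=e_4$ the parabolic system is unchanged and $\mathcal F(y)=\mathbb Re_4$. For every $v\in\mathcal T(y)\setminus\mathcal F(y)$ we have $Q_\Theta(y,v)=v_3/2>0$. Condition (S2) holds there, so Theorem 5 certifies the origin although the multiplier is not regular.
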